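# Optimal Residual Rate and Strong Convergence of an Extragradient-Type Method for Smooth Pseudoconvex–Pseudoconcave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A minimax problem with a pseudoconvex–pseudoconcave payoff, such as a fractional game, is a variational inequality whose operator need not be pseudomonotone or have a Minty solution. We show that its residual can nevertheless be reduced at the rate that is optimal for monotone problems. Assume that the payoff is pseudoconvex–pseudoconcave and has an $L$-Lipschitz gradient within distance $\delta_0$ of the feasible sets, and that a solution lies within distance $R$ of the starting point. Then a deterministic method in real Hilbert space reaches residual $\varepsilon$ after $O(1+LR/\varepsilon+(R/\delta_0)^3)$ evaluations of the payoff and its gradient; projections are not counted. The last term is absent for unconstrained problems, and the term $LR/\varepsilon$ is unavoidable even for bilinear payoffs. Operator values alone suffice at the cost of a squared logarithm. On bounded sets, a viscosity version converges strongly and has residual $o(1/N)$ after $N$ evaluations of the payoff and its gradient.

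**Keywords:** variational inequality problems; pseudoconvex–pseudoconcave functions; subgradient extragradient method; oracle complexity; strong convergence

## 1. Introduction

Let $X$ and $Y$ be nonempty closed convex subsets of nonzero real Hilbert spaces $\mathcal E_1$ and $\mathcal E_2$, and put $\mathcal K=X\times Y$. We study $\min_{x\in X}\max_{y\in Y}\Phi(x,y)$ through the variational inequality

$$\text{Find } u^*\in\mathcal K \text{ such that } \langle \mathcal F(u^*),w-u^*\rangle\ge0,\quad\forall w\in\mathcal K, \tag{1}$$

where $\mathcal F=(\mathcal F_1,\mathcal F_2)=(\nabla_x\Phi,-\nabla_y\Phi)$.

Fix a known $\delta_0\in(0,\infty]$, and let $X_0$ and $Y_0$ be the closed $\delta_0$-neighbourhoods of $X$ and $Y$. The function $\Phi$ is differentiable on an open set containing $X_0\times Y_0$. We use the following conditions.

**(C1)** The solution set $S$ of (1) is nonempty.

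**(C2)** The function $\Phi(\cdot,y)$ is pseudoconvex on $X_0$ for each $y\in Y$, and $-\Phi(x,\cdot)$ is pseudoconvex on $Y_0$ for each $x\in X$. Here $\psi$ is pseudoconvex if
$$\psi(w)<\psi(z)\ \Longrightarrow\ \langle\nabla\psi(z),w-z\rangle<0 .$$

**(C3)** The operator $\mathcal F$ is $L$-Lipschitz continuous on $X_0\times Y_0$.

Under (C2), $S$ is the set of saddle points of $\Phi$ on $\mathcal K$. Each $\mathcal F_i$ is then pseudomonotone in its own variable [1], but $\mathcal F$ need not be pseudomonotone.

We measure the accuracy of $u\in\mathcal K$ by the residual

$$\operatorname{res}(u)=\min\{\sigma\ge0:\ \langle\mathcal F(u),u-w\rangle\le\sigma\|u-w\|\ \ \forall w\in\mathcal K\}.$$

It equals $\|\mathcal F(u)\|$ in the unconstrained case, and it bounds $\|u-P_{\mathcal K}[u-\zeta\mathcal F(u)]\|/\zeta$ for every $\zeta>0$. A *query* is one evaluation of $\Phi$ and $\mathcal F$.

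For pseudomonotone operators, Wairojjana et al. [2] combined the extragradient step of Korpelevich [3], the half-space $T_n\supset\mathcal K$ of Censor et al. [4] and the viscosity term of Moudafi [5]:

$$v_n=P_{\mathcal K}[u_n-\zeta_n\mathcal F(u_n)],\qquad u_{n+1}=\gamma_nf(u_n)+(1-\gamma_n)P_{T_n}[u_n-\zeta_n\mathcal F(v_n)].$$

They obtained strong convergence for Lipschitz, sequentially weakly continuous operators. Minimax problems are the first application they name, and one of their test problems is a fractional program. Their tables also show residuals decaying roughly like $1/n$, although no rate is proved. This raises a question: can strong convergence and a $1/n$ residual be guaranteed for fractional minimax problems, and more generally under (C2)?

Existing rates do not answer it.

- For monotone operators, anchoring gives residual $\varepsilon$ in $O(LR/\varepsilon)$ evaluations. This is due to Yoon and Ryu [6], following Diakonikolas [7], and it is optimal [6,8]. It extends to constraints and to negatively comonotone operators [9,10].
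- For pseudomonotone operators, and under Minty or weak Minty conditions, extragradient methods have the bound $O(L^2R^2/\varepsilon^2)$ [11,12].
- Daskalakis et al. [13] observed that the Minty condition can fail for von Neumann's ratio game. They obtained polynomial bounds for stochastic games under gradient dominance.

None of these hypotheses follows from (C1)–(C3). Two standard approaches are also unavailable. Anchoring is a form of Tikhonov regularization (see [14]), and adding a quadratic destroys pseudoconvexity. Bounding the residual by the square root of the duality gap leads to order $\varepsilon^{-2}$ at best, because the gap cannot decay faster than $1/N$ in the worst case [15].

In this paper we prove that the optimal order $LR/\varepsilon$ is attainable under (C1)–(C3), with no logarithmic factor and with an additive term $(R/\delta_0)^3$ that does not depend on $\varepsilon$. The main idea is to compare two local games. In one, the minimizer has a small ball and the maximizer a large one; in the other, the sizes are exchanged. The difference of their values, divided by the radius, plays the role of the gradient norm. We show that this difference and the radius can be nearly halved together.

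Several ingredients come from earlier work. Normalized gradients are classical in quasiconvex minimization [16], and switching between two kinds of steps according to a function value goes back to Polyak [17]. Projecting a fixed point onto accumulated cuts is the device of shrinking projection and level methods [18,19]. Our quotient is related to the normalized duality gap used by Applegate et al. [20] for convex–concave problems. The geometric decrease of the stage costs parallels recursive regularization [21].

Section 2 collects basic lemmas. Section 3 gives the algorithms and the convergence theorems. Section 4 contains examples and the matching lower bound.

## 2. Preliminaries

Conditions (C2) and (C3) are in force throughout. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants. We write $\mathbb B(a,r)$ for a closed ball and put $\operatorname{dist}(a,\emptyset)=\infty$. Operations on known convex sets, such as projections, are not queries.

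**Lemma 1.** *Let $P$ be the metric projection onto a nonempty closed convex set $A$.*

*(i) For $w\in A$ and any $z$, $\langle z-Pz,w-Pz\rangle\le0$ and $\|w-Pz\|^2\le\|w-z\|^2-\|Pz-z\|^2$.*

*(ii) For all $x$ and $g$, $\|x-P(x-2g)\|\le2\|x-P(x-g)\|$.*

**Proof.** Part (i) is standard. For (ii), put $p=x-P(x-g)$ and $q=x-P(x-2g)$. By (i), $\langle p-g,p-q\rangle\le0$ and $\langle q-2g,q-p\rangle\le0$. Twice the first inequality plus the second gives $2\|p\|^2+\|q\|^2\le3\|p\|\|q\|$. Hence $\|q\|\le2\|p\|$. □

**Lemma 2.** *For $u,u'\in X_0\times Y_0$,*
$$|\Phi(u')-\Phi(u)-\langle\nabla\Phi(u),u'-u\rangle|\le\tfrac L2\|u'-u\|^2 .$$
*Moreover, $m$ evaluations of $\mathcal F$ determine $\Phi(u')-\Phi(u)$ with error at most $L\|u'-u\|^2/(2m)$.*

**Proof.** The first statement is the descent lemma. Apply it to $m$ equal pieces of the segment to obtain the second. □

**Lemma 3** (Sion [22]). *If $A\subset X$ and $B\subset Y$ are nonempty, bounded, closed and convex, then*
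$$\operatorname{val}(A,B):=\min_{x\in A}\max_{y\in B}\Phi(x,y)=\max_{y\in B}\min_{x\in A}\Phi(x,y).$$

Sion's theorem applies in the weak topologies. Indeed, pseudoconvex functions are quasiconvex [23], and continuous quasiconvex functions are weakly lower semicontinuous. Quasiconvexity also shows that $S$ is a product $X^*\times Y^*$ of closed convex sets.

For $u=(a,b)\in\mathcal K$, put $X(a,t)=X\cap\mathbb B(a,t)$ and $Y(b,t)=Y\cap\mathbb B(b,t)$. The *game $(t_1,t_2)$ at $u$* is the game on $X(a,t_1)\times Y(b,t_2)$. Define

$$V(u;t_1,t_2)=\operatorname{val}\big(X(a,t_1),Y(b,t_2)\big)-\Phi(u),$$
$$m_1(t)=\max_{x\in X(a,t)}\langle\mathcal F_1(u),a-x\rangle,\qquad m_2(t)=\max_{y\in Y(b,t)}\langle\mathcal F_2(u),b-y\rangle .$$

Lemma 2 gives

$$|V(u;t_1,t_2)+m_1(t_1)-m_2(t_2)|\le Lr^2\qquad(t_1,t_2\le r). \tag{2}$$

**Lemma 4.** *Let $0<\rho\le r/4$, and let $v=(v_1,v_2)$, where $v_i$ attains $m_i(r)$. Then*
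$$\operatorname{res}(v)\le\frac4{3r}\big[V(u;\rho,r)-V(u;r,\rho)\big]+5Lr .$$

**Proof.** Each $m_i$ is concave and nondecreasing. Put $\sigma_i=(m_i(r)-m_i(\rho))/(r-\rho)\ge0$. For $x\in X$,
$$\langle\mathcal F_1(u),v_1-x\rangle\le m_1(r+\|x-v_1\|)-m_1(r)\le\sigma_1\|x-v_1\|.$$
The same estimate holds in the second variable. Since $\|\mathcal F(v)-\mathcal F(u)\|\le\sqrt2Lr$, we obtain $\operatorname{res}(v)\le\sigma_1+\sigma_2+\sqrt2Lr$. By (2),
$$(r-\rho)(\sigma_1+\sigma_2)\le V(u;\rho,r)-V(u;r,\rho)+2Lr^2 .$$
The claim follows from $r-\rho\ge3r/4$ and $8/3+\sqrt2<5$. □

## 3. Main Results

We begin with an inner routine. It compares the value of a bounded game with a level $c$. If the value is sufficiently low, it locates a good strategy of the minimizer within distance $\rho$.

---

**Algorithm 1** (Inner routine).

**Input:** Closed convex sets $A\subset X$ and $B\subset Y$ of diameter at most $D$, an anchor $(a,b)\in A\times B$, a level $c$, a tolerance $0<\eta\le4L\delta_0^2$ and a radius $\rho>0$.

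**Step 0:** Put $\Psi=\Phi-\Phi(a,b)$, $\delta=\frac12\sqrt{\eta/L}$, $s=\min\{\delta/32,\rho/2\}$, $Q_1=\mathcal E_1$ and $x=a$.

**Step 1** (start of a round)**:** Put $Q_2=\mathcal E_2$, $y=b$ and $\tau=\|x-a\|^2$.

**Step 2** (feasibility cut)**:** If $\operatorname{dist}(x,A)\ge s/2$, put $i=1$ and $H=\{w:\langle x-P_Ax,w-P_Ax\rangle\le0\}$, and go to Step 5. Otherwise, if $\operatorname{dist}(y,B)\ge s/2$, do the same with $i=2$, $y$ and $B$.

**Step 3** (prediction)**:** Let $\zeta$ be the first of the numbers $2^{-k}s/(L\delta)$, $k=0,1,\dots$, for which
$$\bar x=P_A[x-\zeta\mathcal F_1(x,y)]$$
satisfies $\|\bar x-x\|\le s$. Define $\bar y$ in the same way from $y$, $B$ and $\mathcal F_2(x,y)$, with its own stepsize. Obtain a number $\tilde\Psi$ with $|\tilde\Psi-\Psi(\bar x,\bar y)|\le L\delta^2$.

**Step 4** (level cut)**:** If $\tilde\Psi\ge c$, put $i=1$ and compute
$$g=\mathcal F_1(\bar x,\bar y),\quad M=\max\{\|g\|,L\delta\},\quad\lambda=\frac{L\delta^2}{4M},$$
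$$e=\frac g{\|g\|},\quad z=\bar x-\lambda e,\quad e'=\frac{\mathcal F_1(z,\bar y)}{\|\mathcal F_1(z,\bar y)\|},$$
$$d=\frac{x-\bar x}\zeta-\mathcal F_1(x,y)+\frac M2(e+e'),\qquad\Theta=2L\delta+\frac M2\|e-e'\|,$$
$$H=\{w:\langle d,\bar x-w\rangle\ge\delta\Theta/16\}.$$
Here $0/\|0\|$ denotes any unit vector. If $\tilde\Psi<c$, put $i=2$ and use the same formulas in the second variable, with $\mathcal F_2$ in place of $\mathcal F_1$.

**Step 5:** Replace $Q_i$ by $Q_i\cap H$.

- If $\operatorname{dist}(a,Q_1)>D$, return FAIL.
- Otherwise, if $\operatorname{dist}(b,Q_2)>D$, the round ends. Return $p=P_Ax$ if $\|x-a\|^2-\tau\le\rho^2/4$, and go to Step 1 if not.
- Otherwise put $x=P_{Q_1}a$ and $y=P_{Q_2}b$, and go to Step 2.

---

The stepsize search ends because $\operatorname{dist}(x,A)<s/2$, and it needs no further queries. Since $\lambda\le\delta/4$ and $\delta\le\delta_0$, all queries lie in $X_0\times Y_0$.

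**Lemma 5.** *Every cut with $i=1$ satisfies $\operatorname{dist}(x,H)\ge s/2$. A feasibility cut contains $A$, and a level cut contains each $w\in A$ with $\Psi(w,\bar y)\le c-\eta$. For $i=2$ the same holds with $y$, $B$ and the inequality $\Psi(\bar x,w)\ge c+\eta$.*

**Proof.** Feasibility cuts are covered by Lemma 1(i). By symmetry, consider a level cut with $i=1$. Put $\psi=\Psi(\cdot,\bar y)$ and $\theta=\|e-e'\|/2\in[0,1]$.

*Containment.* Let $w\in A$ satisfy $\psi(w)\le c-\eta=c-4L\delta^2$. We have $\psi(\bar x)\ge c-L\delta^2$, and Lemma 2 gives
$$\psi(z)\ge\psi(\bar x)-\lambda\|g\|-\tfrac L2\lambda^2>c-2L\delta^2 .$$
Let $h=\delta(e-e')/\|e-e'\|$, with $h=0$ if $e=e'$. Then $\langle e,h\rangle=-\langle e',h\rangle=\delta\theta$. By Lemma 2, at least one of $\psi(w+h)$ and $\psi(w-h)$ is less than $c-3L\delta^2$. Hence (C2) gives
$$\langle e,\bar x-w'\rangle\ge0,\qquad\langle e',z-w'\rangle\ge0$$
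for $w'=w$ and for at least one of $w'=w\pm h$. For either sign,
$$\langle e,\bar x-w\rangle+\langle e',z-w\rangle\ge\delta\theta .$$
Also $\langle e',\bar x-z\rangle=\lambda(1-2\theta^2)\ge\lambda-\delta\theta/2$. Therefore
$$\langle e+e',\bar x-w\rangle\ge\lambda+\delta\theta/2 .$$
By Lemma 1(i), $\langle(x-\bar x)/\zeta-\mathcal F_1(x,y),\bar x-w\rangle\ge0$. It follows that
$$\langle d,\bar x-w\rangle\ge\frac{L\delta^2}8+\frac{M\delta\theta}4\ge\frac{\delta\Theta}{16}.$$

*Distance.* Put $\ell=\|x-\bar x\|\le s$. Then
$$\Big\|d-\frac{x-\bar x}\zeta\Big\|\le M\theta+\|Me-g\|+\|g-\mathcal F_1(x,y)\|\le M\theta+L\delta+\sqrt2Ls\le\Theta .$$
Thus $\|d\|\le\Theta+\ell/\zeta$, and every $w\in H$ satisfies
$$\langle d,x-w\rangle\ge\frac{\delta\Theta}{16}+\frac{\ell^2}\zeta-\Theta\ell\ge s\Theta+\frac{\ell^2}\zeta .$$
It suffices to show that the right side is at least $\frac s2(\Theta+\ell/\zeta)$. This is clear if $\ell\ge s/2$. If $\ell<s/2$, Lemma 1(ii) shows that the first trial stepsize was accepted. Then $\ell/\zeta\le L\delta\le\Theta$, which gives the same conclusion. □

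**Lemma 6.** *Algorithm 1 stops after*
$$O\Big(\Big(1+\frac{D^2}{\rho^2}\Big)\Big(1+\frac{D^2}{\rho^2}+\frac{LD^2}\eta\Big)\Big) \tag{3}$$
*queries. Put $W=\{w\in A:\max_{y\in B}\Psi(w,y)\le c-\eta\}$.*

*(i) If it fails, then $\operatorname{val}(A,B)-\Phi(a,b)>c-\eta$.*

*(ii) If it returns $p$, then $\operatorname{val}(A\cap\mathbb B(p,\rho),B)-\Phi(a,b)\le c+\eta$. Moreover, $\langle a-p,w-p\rangle\le2D\rho$ for all $w\in W$.*

**Proof.** The set $Q_1$ decreases. By Lemma 1(i), an iterate $x'$ and any later iterate $x''$ satisfy
$$\|x''-x'\|^2\le\|x''-a\|^2-\|x'-a\|^2. \tag{4}$$
The analogous inequality holds for $y$ within one round. By Lemma 5, every cut of a round except the last increases $\|x-a\|^2$ or $\|y-b\|^2$ by at least $s^2/4$. Both quantities are at most $D^2$, so a round has at most $1+8D^2/s^2$ cuts.

Every round except the last increases $\|x-a\|^2$ by more than $\rho^2/4$. Hence there are at most $1+4D^2/\rho^2$ rounds. Each cut uses at most three queries, which proves (3).

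Lemma 5 gives $W\subset Q_1$ at all times. Since $W\subset\mathbb B(a,D)$, failure implies $W=\emptyset$. This proves (i).

For (ii), let $x$ be the final iterate and put $A'=A\cap\mathbb B(p,\rho)$. By (4), the $x$-iterates of the last round are within $\rho/2$ of $x$. So each $\bar x$ of that round satisfies
$$\|\bar x-p\|\le\|\bar x-x\|\le s+\rho/2\le\rho$$
and belongs to $A'$.

Suppose that $\operatorname{val}(A',B)-\Phi(a,b)>c+\eta$. Lemma 3 gives $y^\circ\in B$ with $\Psi(\cdot,y^\circ)\ge c+\eta$ on $A'$. By Lemma 5, $y^\circ$ stays in $Q_2$ throughout the last round. This contradicts $\operatorname{dist}(b,Q_2)>D$.

Finally, the last cut has $i=2$, so $\|x-p\|<s/2\le\rho$. For $w\in W\subset Q_1$, Lemma 1(i) gives
$$\langle a-p,w-p\rangle=\langle a-x,w-x\rangle+\langle a-x,x-p\rangle+\langle x-p,w-p\rangle\le2D\rho .\qquad\square$$

Inequality (4) also lets us dispense with the values of $\Phi$. We integrate along dyadic chords of the trajectory, indexed as in Fenwick's scheme for partial sums [24].

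**Lemma 7.** *Algorithm 1 can be run with evaluations of $\mathcal F$ only. The bound (3) is then multiplied by $O(\log^2(2+D/s))$.*

**Proof.** Fix a round. Let $w^0=(a,b)$, and let $w^1,w^2,\dots$ be the pairs $(x,y)$ at which Step 3 is reached. Put $\tau_k=\|w^k-w^0\|^2\le2D^2$. By (4),
$$\|w^l-w^k\|^2\le\tau_l-\tau_k\qquad(0\le k\le l). \tag{5}$$
Every index has at most $\Lambda=\lceil\log_2(2+8D^2/s^2)\rceil$ binary digits.

For $k\ge1$, put $k'=k-2^i$, where $2^i$ is the largest power of two dividing $k$. When $w^k$ is reached, estimate $\Phi(w^k)-\Phi(w^{k'})$ by Lemma 2, using $1+\lfloor\Lambda\|w^k-w^{k'}\|^2/\delta^2\rfloor$ evaluations. The error is at most $L\delta^2/(2\Lambda)$.

The chain $k,k',k'',\dots$ reaches $0$ in at most $\Lambda$ steps. Thus $\Psi(w^k)$ is known within $L\delta^2/2$. Linearizing at $w^k$ gives $\Psi(\bar x,\bar y)$ with a further error of at most $Ls^2\le L\delta^2/2$, as Step 3 requires.

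For fixed $i$, the intervals $(k',k]$ are disjoint. By (5), the corresponding squared chord lengths sum to at most $2D^2$. The round therefore needs at most $1+8D^2/s^2+2\Lambda^2D^2/\delta^2$ additional evaluations. □

We use Algorithm 1 in two further ways.

- A **test** at level $c$ is a call with $\rho=2D$. It costs $O(1+LD^2/\eta)$ queries. It shows that $\operatorname{val}(A,B)-\Phi(a,b)$ is at most $c+\eta$ if it succeeds, and greater than $c-\eta$ if it fails.
- The **mirrored routine** exchanges the players and replaces $(\Phi,c)$ by $(-\Phi,-c)$. If $\operatorname{val}(A,B)-\Phi(a,b)\ge c+\eta$, it returns $q\in B$ with $\operatorname{val}(A,B\cap\mathbb B(q,\rho))-\Phi(a,b)\ge c-\eta$.

We can now state the main method. A call on a game at $u$ always has anchor $u$. Put
$$\kappa_0(R)=\max\{1,(R/\delta_0)^3\}.$$

---

**Algorithm 2** (Simultaneous bisection of value and radius).

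**Input:** $u_0\in\mathcal K$, $L$, $R>0$ and $\kappa\ge\kappa_0(R)$. Put $\varepsilon=LR/\kappa$ and
$$r_j=2^{1-j}R\,\frac{j+2}{j+1},\qquad\rho_j=\frac{r_j}{(j+2)^2},\qquad\bar r_j=\frac{r_j+\rho_j}2,\qquad\eta_j=\frac{2^{-j}\varepsilon R}{20(j+2)^2}.$$

**Step 0:** Let $[\alpha,\beta]$ have centre $m_2(R)-m_1(R)$, computed at $u_0$, and length $2LR^2$. While $\beta-\alpha>\varepsilon R/4$, test the game $(R,R)$ at $u_0$ with
$$D=2R,\qquad c=\tfrac12(\alpha+\beta),\qquad\eta=\min\{\tfrac14(\beta-\alpha),4L\delta_0^2\}.$$
Put $\beta=c+\eta$ after a success and $\alpha=c-\eta$ after a failure. Call the final interval $[\alpha_0,\beta_0]$ and put $j=0$.

**Step 1:** If $r_j\le\varepsilon/(10L)$, return the point $v$ of Lemma 4 for $u=u_j$ and $r=r_j$.

**Step 2:** Test the game $(\bar r_j,\bar r_j)$ at $u_j$ with $D=2r_j$, $c=\frac12(\alpha_j+\beta_j)$ and tolerance $\eta_j$. Put
$$(t_1,t_2,\alpha',\beta')=\begin{cases}(\bar r_j,\ \rho_j,\ \alpha_j,\ c+\eta_j)&\text{after a success},\\(\rho_j,\ \bar r_j,\ c-\eta_j,\ \beta_j)&\text{after a failure}.\end{cases}$$

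**Step 3:** With $D=2r_j$, tolerance $\eta_j$ and radius $\rho_{j+1}$, compute

- $a_{j+1}$ by Algorithm 1 on the game $(t_1,t_2+r_{j+1})$ at $u_j$, at level $\beta'+\eta_j$;
- $b_{j+1}$ by the mirrored routine on the game $(t_1+r_{j+1},t_2)$ at $u_j$, at level $\alpha'-\eta_j$.

**Step 4:** Put $u_{j+1}=(a_{j+1},b_{j+1})$. Obtain $\omega_j$ within $\eta_j$ of $\Phi(u_{j+1})-\Phi(u_j)$, and put
$$\alpha_{j+1}=\alpha'-3\eta_j-\omega_j,\qquad\beta_{j+1}=\beta'+3\eta_j-\omega_j .$$
Increase $j$ by one and go to Step 1.

---

All tolerances are admissible, because $\kappa\ge(R/\delta_0)^2$ gives $\varepsilon R\le L\delta_0^2$. The radii satisfy $r_0=4R$, $\rho_0=R$ and
$$\bar r_j-\rho_j=r_j-\bar r_j=r_{j+1}. \tag{6}$$

**Lemma 8.** *Suppose that*
$$\alpha_j\le V(u_j;r_j,\rho_j),\qquad V(u_j;\rho_j,r_j)\le\beta_j. \tag{7}$$
*Then both calls in Step 3 succeed, (7) holds for $j+1$, and*
$$\beta_{j+1}-\alpha_{j+1}=\tfrac12(\beta_j-\alpha_j)+7\eta_j. \tag{8}$$

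**Proof.** For either outcome of Step 2, relations (6) and (7) and the test give
$$V(u_j;t_1,t_2+r_{j+1})\le\beta',\qquad V(u_j;t_1+r_{j+1},t_2)\ge\alpha'.$$
By Lemma 6(i), neither call fails.

Write $u_j=(a_j,b_j)$. By Lemma 6(ii), some $x^\circ\in X(a_{j+1},\rho_{j+1})$ satisfies
$$\Phi(x^\circ,y)-\Phi(u_j)\le\beta'+2\eta_j,\qquad\forall y\in Y(b_j,t_2+r_{j+1}).$$
The mirrored routine returns $b_{j+1}\in Y(b_j,t_2)$. Hence
$$Y(b_{j+1},r_{j+1})\subset Y(b_j,t_2+r_{j+1}).$$
Consequently
$$V(u_{j+1};\rho_{j+1},r_{j+1})\le\beta'+2\eta_j+\Phi(u_j)-\Phi(u_{j+1})\le\beta_{j+1}.$$
The other inequality in (7) follows symmetrically from $a_{j+1}\in X(a_j,t_1)$. Finally, $\beta'-\alpha'=\frac12(\beta_j-\alpha_j)+\eta_j$, which gives (8). □

**Theorem 1.** *Assume (C1)–(C3). Let $u_0\in\mathcal K$, $R>0$, $R\ge\operatorname{dist}(u_0,S)$ and $\kappa\ge\kappa_0(R)$. Algorithm 2 returns $v\in\mathcal K$ with*
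$$\operatorname{res}(v)\le\frac{LR}\kappa,\qquad\|v-u_0\|\le6R,$$
*after at most $C\kappa$ queries. It can instead be run with at most $C\kappa\log^2(2\kappa)$ evaluations of $\mathcal F$ and none of $\Phi$.*

*In particular, any residual $\varepsilon>0$ is reached with $O(1+LR/\varepsilon+(R/\delta_0)^3)$ queries.*

**Proof.** *Accuracy.* Choose $u^*\in S$ with $\|u^*-u_0\|\le R$. The games $(R,R)$, $(R,4R)$ and $(4R,R)$ at $u_0$ all contain this saddle point, so each has value $\Phi(u^*)$. By (2) and the properties of a test, the interval in Step 0 always contains $\Phi(u^*)-\Phi(u_0)$. Each test multiplies its length by at most $3/4$. Thus Step 0 ends, and (7) holds for $j=0$.

Let $J$ be the final index. By Lemma 8 and $\sum_{j\ge0}(j+2)^{-2}<2/3$,
$$2^J(\beta_J-\alpha_J)=\beta_0-\alpha_0+14\sum_{j<J}2^j\eta_j\le\Big(\frac14+\frac7{15}\Big)\varepsilon R<\frac34\varepsilon R .$$
Since $2^{1-J}R\le r_J\le\varepsilon/(10L)$, Lemma 4 gives
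$$\operatorname{res}(v)\le\frac{4(\beta_J-\alpha_J)}{3r_J}+5Lr_J\le\frac\varepsilon2+\frac\varepsilon2 .$$

*Location.* In stage $j$, each component of $u_j$ moves by at most $\bar r_j=r_j-r_{j+1}$. The last move is at most $r_J$. Each component therefore moves by at most $4R$ in total, and $\|v-u_0\|\le4\sqrt2R\le6R$.

*Cost of Step 0.* A test with $\eta=(\beta-\alpha)/4$ costs $O(LR^2/(\beta-\alpha))$. The lengths decrease geometrically and exceed $\varepsilon R/4$, so these tests cost $O(\kappa)$ together.

The other tests occur only if $R>\delta_0$. There are $O(\log(2R/\delta_0))$ of them, and each costs $O(R^2/\delta_0^2)$. Their total is $O(\kappa_0(R))$.

*Cost of the stages.* For $j<J$ we have $\varepsilon/(10L)<r_j\le4R\,2^{-j}$, so $2^{-j}\kappa>1/40$. With $D=2r_j$,
$$\frac D{\rho_{j+1}}\le6(j+3)^2,\qquad\frac{LD^2}{\eta_j}\le640(j+2)^22^{-j}\kappa .$$
By (3), stage $j$ costs $O((j+3)^82^{-j}\kappa)$. The sum over $j$ is $O(\kappa)$.

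*Operator values only.* Lemma 2 provides $\omega_j$ with $O(1+LD^2/\eta_j)$ evaluations. The factor in Lemma 7 is $O(\log^2(2\kappa))$ in Step 0 and $O((j+3)^2\log^2(2\kappa))$ in stage $j$. The resulting series still converges.

For the last assertion, take $\kappa=\max\{\kappa_0(R),LR/\varepsilon\}$. □

As in [2], the Lipschitz constant need not be supplied, provided here that $R$ is known. Conversely, $R$ may be unknown if $L$ is known.

**Corollary 1.** *Assume (C1)–(C3), and let $u_0\in\mathcal K$ and $\varepsilon>0$.*

*(i) Suppose $L$ is known, and put $\bar R=\max\{2\operatorname{dist}(u_0,S),\varepsilon/L\}$. Without knowing $\bar R$, one can find $v\in\mathcal K$ with $\operatorname{res}(v)\le\varepsilon$ and $\|v-u_0\|\le6\bar R$ in $O(L\bar R/\varepsilon+\kappa_0(\bar R))$ queries.*

*(ii) Suppose a positive bound $R\ge\operatorname{dist}(u_0,S)$ is known. Without knowing $L$, one can reach residual $\varepsilon$ in $O(LR/\varepsilon+\kappa_0(R))$ queries.*

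**Proof.** Run Algorithm 2 for $i=0,1,\dots$. In (i), use $R_i=2^i\varepsilon/L$ and $\kappa=\max\{2^i,\kappa_0(R_i)\}$. In (ii), use $\kappa=2^i\kappa_0(R)$ and the trial constant $L_i=\kappa\varepsilon/R$.

Abandon a run if Step 3 fails or if it exceeds the query bound of Theorem 1. Otherwise compute $\operatorname{res}(v)$ with one query, and stop if it is at most $\varepsilon$.

Even when a guess is wrong, the queries lie in $X_0\times Y_0$ and the location estimate holds. A run is successful at the latest when $R_i\ge\operatorname{dist}(u_0,S)$, respectively $L_i\ge L$. The budgets at least double from one run to the next, which gives the totals. □

**Corollary 2.** *Assume (C2) and (C3) with $\delta_0=\infty$. Let $u_0=(a_0,b_0)\in\mathcal K$, and suppose that $L$ and the positive constants below are known.*

*(i) If $\operatorname{dist}(u_0,S)\le R$ and $\mu\operatorname{dist}(u,S)\le\operatorname{res}(u)$ on $\mathcal K$, then $O((1+L/\mu)n)$ queries give a point within $2^{-n}R$ of $S$.*

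*(ii) If $\sup_Y\Phi(a_0,\cdot)-\inf_X\Phi(\cdot,b_0)\le\Delta$, then $O(1+L\Delta/\varepsilon^2)$ queries give residual $\varepsilon$, even if $S$ is empty.*

**Proof.** For (i), a run with $\kappa=\max\{1,2L/\mu\}$ halves the distance bound. Repeat it $n$ times. For (ii), take $R=\max\{8\Delta/\varepsilon,\varepsilon/L\}$ and $\kappa=LR/\varepsilon$, and replace Step 0 by $[\alpha_0,\beta_0]=[-\Delta,\Delta]$. This interval has length at most $\varepsilon R/4$ and satisfies (7). The rest of the proof of Theorem 1 does not use (C1). □

We now add the viscosity selection. Let $X$ and $Y$ have diameter at most $D>0$, so that (C1) follows from Lemma 3. Let $f:\mathcal K\to\mathcal K$ be a contraction with constant $\varrho<1$.

---

**Algorithm 3** (Viscosity version). Choose $z_0\in\mathcal K$. For $n=1,2,\dots$:

**Step 1:** Put $\kappa=n\kappa_0(D)$ and $\eta=LD^2/\kappa$. Run Step 0 of Algorithm 2 from $f(z_{n-1})$ with $R=D$. This gives an interval $[\alpha,\beta]$ of length at most $\eta/4$ that contains $\operatorname{val}(X,Y)-\Phi(f(z_{n-1}))$.

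**Step 2:** On $X\times Y$, use anchor $f(z_{n-1})$, tolerance $\eta$ and radius $D/n$. Compute $p_n$ by Algorithm 1 at level $\beta+\eta$, and $q_n$ by the mirrored routine at level $\alpha-\eta$. Put $z_n=(p_n,q_n)$.

**Step 3:** Compute $u_n$ by Corollary 1(i), starting from $z_n$, with accuracy $\varepsilon_n=2^{-n}LD$.

---

**Theorem 2.** *Assume (C2) and (C3), let $X$ and $Y$ have diameter at most $D$, and let $L$ and $D$ be known. Then $\{u_n\}$ converges strongly to the unique point $u^*=P_S(f(u^*))$. The last iterate completed within $N$ queries has residual at most $C\kappa_0(D)LD/N$. For each fixed problem, this residual is $o(1/N)$.*

**Proof.** The point $u^*$ exists by the Banach contraction theorem. By Lemma 6(i), the calls in Step 2 succeed.

By Lemma 6(ii), there is $w_n\in X$ with $\|w_n-p_n\|\le D/n$ and
$$\max_{y\in Y}\Phi(w_n,y)\le\operatorname{val}(X,Y)+3LD^2/n .$$
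The function $\max_{y\in Y}\Phi(\cdot,y)$ is weakly lower semicontinuous on $X$. Hence every weak cluster point of $\{p_n\}$ lies in $X^*$. The same argument applies to $\{q_n\}$, so every weak cluster point of $\{z_n\}$ lies in $S$. By Lemma 1(i),
$$\limsup_{n\to\infty}\langle f(u^*)-u^*,z_n-u^*\rangle\le0. \tag{9}$$

The set $W$ of Lemma 6 contains $X^*$, and its mirrored counterpart contains $Y^*$. Therefore $\langle f(z_{n-1})-z_n,u^*-z_n\rangle\le4D^2/n$. This yields
$$\|z_n-u^*\|^2\le\frac{4D^2}n+\varrho\|z_{n-1}-u^*\|\|z_n-u^*\|+\langle f(u^*)-u^*,z_n-u^*\rangle .$$
By (9), the number $l=\limsup_n\|z_n-u^*\|$ satisfies $l^2\le\varrho l^2$. Thus $z_n\to u^*$.

Put $d_n=\operatorname{dist}(z_n,S)$. Then $d_n\le\sqrt2D$ and $d_n\to0$. Corollary 1(i) gives $\|u_n-z_n\|\le12d_n+6\cdot2^{-n}D$, so $u_n\to u^*$.

Steps 1 and 2 cost $O(\kappa_0(D)n^4)$, and Step 3 costs $O(\kappa_0(D)+2^nd_n/D)$. The total number $N_n$ of queries up to $u_n$ therefore satisfies
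$$\varepsilon_nN_n\le CL\Big(\kappa_0(D)D\,n^52^{-n}+\sum_{i=1}^n2^{i-n}d_i\Big).$$
The right side is $O(\kappa_0(D)LD)$ and tends to zero. If $N_n\le N<N_{n+1}$, then $N\operatorname{res}(u_n)\le2\varepsilon_{n+1}N_{n+1}$. Both rate statements follow. □

## 4. Examples

The examples are analytical; no numerical experiments are reported.

**Example 1** (Fractional games). Let $X$ and $Y$ be compact convex sets in Euclidean spaces, and let $\Phi=G/Q$. Suppose that $G$ is $C^2$ and convex–concave on the whole space, and that $Q$ is affine in each variable and positive on $\mathcal K$. A differentiable convex function divided by a positive affine function is pseudoconvex. Hence (C1)–(C3) hold for some $\delta_0>0$. This covers the ratio game $x^TAy/x^TBy$ on simplices, where $B$ has positive entries, and the quadratic fractional program of [2].

**Example 2** (Failure of Minty-type conditions). Let $X=Y=[-1,1]$, $\delta_0=1$ and
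$$\Phi_0(x,y)=xy+\tfrac1{100}x^2y^2(y^2-x^2).$$
Then
$$\partial_x\Phi_0=y\Big(1+\frac{2xy^3-4x^3y}{100}\Big),\qquad\partial_y\Phi_0=x\Big(1+\frac{4xy^3-2x^3y}{100}\Big).$$
Both brackets are positive on $[-2,2]^2$. Thus each section is constant or has a nowhere vanishing derivative, and (C2) holds. The origin is the only solution. However, the associated operator satisfies
$$\langle\mathcal F(u),u\rangle=-\tfrac1{50}x^2y^2(x^2+y^2),$$
which is negative off the axes. So $\mathcal F$ has no Minty solution and is not pseudomonotone.

The extragradient method with small constant steps fails here. The function $U(u)=\frac12\|u\|^2+\frac1{400}xy(x^4-y^4)$ is positive on $\mathcal K\setminus\{0\}$, and expansion gives
$$-\langle\nabla U(u),\mathcal F(u)\rangle=\tfrac1{400}\|u\|^6+O(\|u\|^{10}).$$
Given $u_0\in\mathcal K\setminus\{0\}$, choose a small $t$ with $0<2t<U(u_0)$. For every sufficiently small stepsize, a step from $\{t\le U\le2t\}$ increases $U$, and no step changes $U$ by more than $t$. Hence all iterates satisfy $U\ge t$.

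Now take $\Phi=\gamma\Phi_0+\frac13(\Phi_0-1)^3$ with $0<\gamma\le1$. Conditions (C1)–(C3) persist, with the same solution and with $L$ independent of $\gamma$. At $u=(1,1)$, the weak Minty inequality $\langle\mathcal F(u),u\rangle\ge-\nu\|\mathcal F(u)\|^2$ forces $\nu\ge1/(100\gamma)$. The results in [9,10,12] require $\nu=O(1/L)$, whereas the bound of Theorem 1 is uniform in $\gamma$.

**Example 3** (Optimality). We recall the classical lower bound [6,8] in the present oracle model. Let a deterministic method for $X=Y=\ell^2$ and $u_0=0$ make $N$ queries. Put $n=N+1$, and let $(x_k,y_k)$, $k\le n$, be its queries followed by its output. Consider
$$\Phi(x,y)=\frac L2\sum_{i=1}^n\langle q_i,y\rangle\big(l_i(x)-l_{i-1}(x)\big),\qquad l_0\equiv\frac R{\sqrt n},\quad l_i(x)=\langle p_i,x\rangle ,$$
where $\{p_i\}$ and $\{q_i\}$ are orthonormal families.

Choose $p_k$ orthogonal to $x_1,\dots,x_k$ and $q_k$ orthogonal to $y_1,\dots,y_k$. This can be done inductively, since the $k$th answer then involves only vectors of index at most $k$. The operator is $L$-Lipschitz and vanishes at $(l_0\sum_ip_i,0)$, a point of norm $R$. The $n$ differences $l_i(x_n)-l_{i-1}(x_n)$ sum to $-R/\sqrt n$. By the Cauchy–Schwarz inequality,
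$$\operatorname{res}(x_n,y_n)\ge\frac{LR}{2(N+1)}.$$
Together with Theorem 1, this shows that for $\delta_0=\infty$ and $\varepsilon\le LR/4$, the dimension-free deterministic query complexity under (C1)–(C3) is $\Theta(LR/\varepsilon)$.

## 5. Conclusions

For payoffs that are pseudoconvex–pseudoconcave with Lipschitz gradient on a fixed neighbourhood of the feasible sets, a small residual can be reached with the same order of queries as for bilinear games. No Minty condition or weak continuity is needed. On bounded sets, this rate is compatible with strong convergence to the viscosity solution.

The results concern query complexity. The absolute constants are large, and the method projects onto polyhedra and onto intersections of the feasible sets with balls. We have not determined whether the logarithms in the operator-only bound can be removed, or whether the same rate holds when (C2) is assumed only on $\mathcal K$.
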